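\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Gaussian Approximation for High-Dimensional\\ Network Data without Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian approximation theorems of \citet{SZ2026} for the maximum norm of a sum of network-dependent random vectors. Each observation is written exactly as a sum of increments, each depending on the shocks in one network neighborhood. A single interpolation then compares these increments with Gaussian vectors having the same covariances. The resulting bound covers both the finite-moment and the sub-Weibull regimes, and the only non-elementary result it relies on is Gaussian anti-concentration. Since the proof never partitions the network, it also shows that the conditions on cluster sizes, cluster variances, and cluster boundaries can be dropped, and that the network size can replace the number of clusters in the restrictions on the dimension.
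\end{abstract}

\section{Introduction}

Confidence bands for spillover effects and tests of many moment restrictions are based on the largest of many sample averages. When the units are linked in a network, a shock to one unit can affect every unit connected to it, with a strength that fades along the way. Critical values then require a Gaussian approximation that allows for a large dimension and for dependence of unbounded range at the same time.

\citet[Theorems 3.1 and 3.2]{SZ2026} establish such an approximation when functional dependence decays exponentially and neighborhoods grow polynomially. Their proof truncates the dependence at a logarithmic radius, divides the network into clusters, and discards a buffer along each cluster boundary. It bounds the discarded part by a martingale inequality, checks that the cluster interiors keep enough variance, and applies the theorem of \citet{CCK2013} for independent vectors. Because these operations change the covariance matrix, it ends with covariance estimates and a Gaussian comparison inequality.

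This paper proves the same theorems without any of these steps. We reveal the shocks around a node one shell at a time and keep all the increments of the conditional expectation of its observation. Two increments are independent if their neighborhoods do not meet, and the increments add up to the original statistic. We interpolate between them and a Gaussian family with the same covariances. In a Taylor expansion along the interpolation, the first two terms have mean zero. The third is a sum over connected triples of neighborhoods. A large neighborhood belongs to many triples, but its increment is exponentially small, so this sum has the same order as it has for $n$ independent observations.

Our main contribution is this proof. It consists of two elementary lemmas and one Taylor expansion. It invokes no central limit theorem, even for independent data, and takes from the literature only the anti-concentration inequality for Gaussian maxima, a tool the original proof also needs. Our second contribution is the stronger statement that results. All hypotheses about the partition disappear, and the admissible growth of the dimension no longer depends on the shape of the network.

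Our argument draws on several strands of the literature. The dependence measure is due to \citet{Wu2005}. Summing the increments of $m$-dependent approximations over all $m$ is a familiar way of proving moment and tail inequalities under this measure; see \citet{LXW2013} and \citet{ZW2017}. \citet{Fischer2019} applies Stein's method to sums with many ranges of local dependence, obtaining bounds that are polynomial in the dimension. The two-step expansion for locally dependent sums goes back to \citet{BKR1989}, and \citet{Rollin2013} combines it with Gaussian interpolation. Our test function is built from the smooth maximum used by \citet{Chatterjee2005}, and the stability of its derivative bounds under small shifts is an idea of \citet{CCK2013}.

The closest argument is that of \citet[Proposition 3.1]{ZC2014}, who treat maxima under a dependency graph by interpolating and leaving out neighborhoods; see also \citet{ZC2018}. Our interpolation follows their scheme. Their bound involves truncated summands and powers of the maximal degree, and it is uninformative for our increments, whose dependency graph has maximal degree at least $n-1$ on a connected network. What we add is to apply the scheme to the exact decomposition, weighting each triple by the sizes of its own neighborhoods and using H\"older's inequality in place of truncation.

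Our work is also related to other limit theory for dependent data. \citet{KMS2021} and \citet{JWWX2025} prove limit theorems for low-dimensional network statistics. High-dimensional approximations under various forms of dependence are given by \citet{FK2021}, \citet{CCW2024}, and \citet{KKS2024}. Recently, \citet{JPW2026} obtain the optimal rate for stationary causal time series with moments of logarithmic order. Their rate is much sharper than ours, but their setting includes neither general networks nor a fixed number of moments.

\medskip\noindent
{\bf Organization:}
Section \ref{sec:setup} describes the model. Section \ref{sec:GA} states the results and shows that they contain those of \citet{SZ2026}. Section \ref{sec:summary} concludes. The appendix contains the complete proofs.

\medskip\noindent
{\bf Notation:}
Let $\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable $X$, and $|x|_\infty=\max_j|x_j|$ for a vector $x$. Derivatives are written as multilinear forms, so that $\nabla^3f(x)[y,y',y'']=\sum_{j,k,l}\partial_{jkl}f(x)y_jy'_ky''_l$. We write $a_n\gg b_n$ if $b_n/a_n\to0$ as $n\to\infty$. The dimension $p$ may depend on $n$, and
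\[
L:=1+\log p .
\]
The letter $C$ stands for a constant that depends only on the constants in the assumptions and may change between occurrences.

\section{Network Dependence Framework}\label{sec:setup}

We adopt the model and the notation of \citet{SZ2026}.

\subsection{Network Neighborhoods}

Fix an undirected network on $V_n=\{1,\dots,n\}$, and let $d_n(i,u)$ be the shortest-path distance between nodes $i$ and $u$. The neighborhoods and their maximal sizes are
\[
\mathcal N_n(i,m)=\{u\in V_n:d_n(i,u)\le m\}
\qquad\text{and}\qquad
N_n(m)=\max_{i\in V_n}|\mathcal N_n(i,m)|.
\]
Nodes in different components are at distance $\infty$, and $\rho^\infty=0$ for $0<\rho<1$.

\subsection{Functional Dependence}

The nodes carry independent shocks $\varepsilon_n=(\varepsilon_{n,u})_{u\in V_n}$, and the observations are mean-zero vectors
\[
X_{n,i}=(X_{n,i1},\dots,X_{n,ip})^\top=H_{n,i}(\varepsilon_n),\qquad i\in V_n,
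\]
with measurable $H_{n,i}$. Let $X_{n,i}^{*(u)}$ be the value of $H_{n,i}$ after $\varepsilon_{n,u}$ alone is redrawn independently. The influence of node $u$ on coordinate $j$ of observation $i$ is
\[
\delta_{n,i,u,q,j}=\bigl\|X_{n,ij}-X_{n,ij}^{*(u)}\bigr\|_q .
\]

\section{Gaussian Approximations}\label{sec:GA}

Let $T_X=\sum_{i\in V_n}X_{n,i}$ and $\Sigma_n=(\sigma_{jk})=\mathrm{Var}(T_X/\sqrt n)$. With $D_0=\mathrm{diag}(\Sigma_n)^{1/2}$ and $Z\sim N(0,\Sigma_n)$, the goal is to show that
\begin{equation}\label{eq:GA}
\rho_n:=\sup_{t\ge0}\left|\PP\left(|D_0^{-1}T_X/\sqrt n|_\infty\le t\right)-\PP\left(|D_0^{-1}Z|_\infty\le t\right)\right|\to0 .
\end{equation}

\subsection{Decay, Growth, and Nondegeneracy}

The first two conditions are Assumptions 3.2 and 3.3 of \citet{SZ2026}. The third is the first half of their Assumption 3.4.

\begin{assumption}[Exponential Decay]\label{ass:decay}
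There are constants $q>4$, $C_q>0$, and $\rho\in(0,1)$ with $\delta_{n,i,u,q,j}\le C_q\rho^{d_n(i,u)}$ for all $n,i,u,j$.
\end{assumption}

\begin{assumption}[Polynomial Volume Growth]\label{ass:volume}
There are constants $C_V>0$ and $d\ge1$ with $N_n(m)\le C_V(1+m)^d$ for all $n$ and $m\ge0$.
\end{assumption}

\begin{assumption}[Nondegenerate Coordinates]\label{ass:variance}
There is a constant $c_0>0$ with $\sigma_{jj}\ge c_0$ for all $n$ and $j$.
\end{assumption}

The growth of neighborhoods enters the proof only through the bound
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{m\ge0}N_n(m)^q\rho^m\le C_V^q\sum_{m\ge0}(1+m)^{dq}\rho^m\le C .
\end{equation}

\subsection{Gaussian Approximation Results}

We begin with the case of finitely many moments.

\begin{theorem}[Finite-Moment Regime]\label{th:q}
Let Assumptions \ref{ass:decay}, \ref{ass:volume}, and \ref{ass:variance} hold. Then \eqref{eq:GA} holds provided that
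\[
n\gg\max\bigl\{L^7,\ p^{2/(q-2)}L^{3q/(q-2)}\bigr\}.
\]
\end{theorem}

The dimension may grow faster than any power of $n$ under the next condition, which is Assumption 3.5 of \citet{SZ2026}.

\begin{assumption}[Sub-Weibull Decay]\label{ass:sub}
There are constants $C_0>0$, $\nu>0$, and $\rho\in(0,1)$ with $\delta_{n,i,u,r,j}\le C_0r^\nu\rho^{d_n(i,u)}$ for all $r\ge4$ and all $n,i,u,j$.
\end{assumption}

\begin{theorem}[Sub-Weibull Regime]\label{th:sub}
Let Assumptions \ref{ass:volume}, \ref{ass:variance}, and \ref{ass:sub} hold. Then \eqref{eq:GA} holds provided that
\[
n\gg L^{\max\{7,\,4+2\nu\}} .
\]
\end{theorem}

\begin{remark}[The Original Theorems]\label{rem:original}
Theorems 3.1 and 3.2 of \citet{SZ2026} conclude \eqref{eq:GA} from the assumptions of Theorems \ref{th:q} and \ref{th:sub}, respectively, together with a partition of $V_n$ into $G_n$ clusters. Their condition (i) requires
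\[
G_n\gg\max\bigl\{(\log np)^7,\ p^{2/(q-2)}(\log np)^{3q/(q-2)}\bigr\}
\]
in the first case and $G_n\gg(\log np)^{\max\{7,4+2\nu\}}$ in the second. Since $G_n\le n$, and $L\le\log(np)$ for $n\ge3$, this condition implies ours. Both theorems therefore follow in full. The balance of the clusters, the lower bound on the cluster variances, and the boundary conditions (ii) and (iii) of those theorems are not needed.
\end{remark}

The two examples of \citet{SZ2026} show how much the range of dimensions widens.

\begin{example}[Ring Network]
On a ring, $N_n(m)\le2m+1$, so we may take $d=1$. Let $q=8$ and ignore logarithmic factors. The rate condition obtained by \citet{SZ2026} allows $p$ up to $n^{12/7}$, while Theorem \ref{th:q} allows $p$ up to $n^3$. In the sub-Weibull regime, the power of $\log p$ that $n$ must dominate falls from $\max\{10+2\nu,7+4\nu\}$ to $\max\{7,4+2\nu\}$.
\end{example}

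\begin{example}[Regular Random Geometric Graph]
Suppose that points in the plane are linked when they are within distance $r_n$, and that no two are closer than a fixed multiple of $r_n$. Comparing areas gives Assumption \ref{ass:volume} with $d=2$. For $q=8$, the longer cluster boundaries restrict the original result to $p$ up to $n^{6/5}$, again ignoring logarithms. Theorem \ref{th:q} still allows $p$ up to $n^3$.
\end{example}

Both theorems are consequences of one finite-sample bound.

\begin{proposition}[Finite-Sample Bound]\label{prop:bound}
Let Assumptions \ref{ass:decay}, \ref{ass:volume}, and \ref{ass:variance} hold. Suppose that $r\ge q$ and $K\ge\sqrt r$, which may depend on $n$, satisfy $\delta_{n,i,u,r,j}\le K\rho^{d_n(i,u)}$ for all $i,u,j$. Then, with $B=p^{1/r}K$,
\begin{equation}\label{eq:bound}
\rho_n\le C\left\{\left(\frac{L^7}{n}\right)^{1/8}+\left(\frac{B^2L^3}{n^{1-2/q}}\right)^{q/(2q+2)}\right\},
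\end{equation}
where $C$ does not depend on $n$, $p$, $r$, or $K$.
\end{proposition}

\section{Summary and Discussions}\label{sec:summary}

We derived the Gaussian approximations of \citet{SZ2026} from an exact decomposition of the network sum into locally dependent terms. No part of the sum is discarded, so its covariance matrix never changes and no partition has to be found.

Since Assumption \ref{ass:volume} is used only in \eqref{eq:Lambda}, Theorem \ref{th:q} also holds for some networks with exponentially growing neighborhoods. If all degrees are at most a constant $k\ge2$, then $N_n(m)\le2k^m$, and it suffices that $\rho k^q<1$. We have not tried to optimize the exponents in \eqref{eq:bound}. Nor have we revisited the estimation of $\Sigma_n$, which places its own restrictions on the dimension.

\clearpage
\appendix
\section*{Appendix}

\section{Proofs of the Results in Section \ref{sec:GA}}\label{sec:proof}

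Section \ref{sec:local} decomposes the network sum and sets up the interpolation, and Section \ref{sec:smooth} introduces the test function. Each contains one lemma, which is proved in Appendix \ref{sec:lemmas}. Section \ref{sec:expansion} carries out the Taylor expansion, and Section \ref{sec:last} deduces the two theorems.

\subsection{Exact Localization}\label{sec:local}

Let $\bar X_i\in\mathbb R^{2p}$ stack the two vectors $\pm D_0^{-1}X_{n,i}/\sqrt n$. Let $\mathcal F_{i,m}$ be the $\sigma$-field generated by the shocks in $\mathcal N_n(i,m)$, with $\mathcal F_{i,-1}$ trivial. For each $a=(i,m)$ in the finite set $\mathcal A=V_n\times\{0,\dots,n-1\}$, define
\[
Y_a=\E(\bar X_i\mid\mathcal F_{i,m})-\E(\bar X_i\mid\mathcal F_{i,m-1}),
\]
and record its neighborhood, volume, and weight as
\[
\mathcal N_a=\mathcal N_n(i,m),\qquad v_a=|\mathcal N_a|\ge1,\qquad\text{and}\qquad w_a=\rho^m .
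\]
Write $b\sim a$ if $\mathcal N_b\cap\mathcal N_a\ne\varnothing$. For $I\subseteq\mathcal A$, write $b\sim I$ if $b\sim a$ for some $a\in I$.

Let $(Z_a)_{a\in\mathcal A}$ be centered, jointly Gaussian, and independent of the shocks, with $\E Z_aZ_b^\top=\E Y_aY_b^\top$ for all $a,b$. For $\theta\in[0,\pi/2]$, set
\[
\xi_a=Y_a\sin\theta+Z_a\cos\theta
\qquad\text{and}\qquad
\dot\xi_a=\frac{d\xi_a}{d\theta}=Y_a\cos\theta-Z_a\sin\theta .
\]
The full sum and the sum without the neighbors of $I$ are
\[
S=S(\theta)=\sum_{a\in\mathcal A}\xi_a
\qquad\text{and}\qquad
S_I=\sum_{b\not\sim I}\xi_b .
\]
We abbreviate $S_{\{a\}}$, $S_{\{a,b\}}$, and $S_{\{a,b,c\}}$ to $S_a$, $S_{ab}$, and $S_{abc}$.

\begin{lemma}[Local Summands]\label{lem:local}
Under the conditions of Proposition \ref{prop:bound}, we have $\sum_aY_a=\sum_i\bar X_i$, and the following hold for all $\theta$, all $a,b\in\mathcal A$, and all $I\subseteq\mathcal A$.
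\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Both $\zeta=\xi_a$ and $\zeta=\dot\xi_a$ satisfy
\[
\max_j\|\zeta_j\|_3\le Cn^{-1/2}v_aw_a
\qquad\text{and}\qquad
\bigl\||\zeta|_\infty\bigr\|_q\le CBn^{-1/2}v_aw_a .
\]
\item $\E\dot\xi_a=0$ and $\E\dot\xi_a\xi_b^\top=0$.
\item The family $(\xi_a,\dot\xi_a)_{a\in I}$ is independent of $S_I$.
\item $\sum_{c\sim a}v_c^{q-1}w_c\le\Lambda v_a$.
\end{enumerate}
\end{lemma}

\noindent
The proof is in Appendix \ref{sec:lem:local}.

\subsection{Smoothing}\label{sec:smooth}

The next lemma is a form of the derivative bounds of \citet{CCK2013}.

\begin{lemma}[Smooth Indicator]\label{lem:smooth}
For every $t\in\mathbb R$ and $\beta>0$, there is a smooth function $f$ on $\mathbb R^{2p}$, with bounded derivatives of orders one to three, such that
\begin{equation}\label{eq:sandwich}
\mathbf 1\{\max_jx_j\le t\}\le f(x)\le\mathbf 1\{\max_jx_j\le t+2L/\beta\}.
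\end{equation}
Moreover, there are continuous functions $U_{jkl}\ge0$ such that, for all $x$ and all $y$ with $|y|_\infty\le1/\beta$,
\begin{equation}\label{eq:U}
|\partial_{jkl}f(x+y)|\le U_{jkl}(x)
\qquad\text{and}\qquad
\sum_{j,k,l}U_{jkl}(x)\le C\beta^3/L .
\end{equation}
\end{lemma}

\noindent
The proof is in Appendix \ref{sec:lem:smooth}.

To remove the smoothing, we use the inequality of \citet{Nazarov2003}; see \citet[Lemma A.1]{CCK2017a} and \citet[Theorem 1]{CCK2017b}. If $\Gamma$ is a centered Gaussian vector in $\mathbb R^k$ with unit variances and a possibly singular covariance matrix, then
\begin{equation}\label{eq:nazarov}
\PP\bigl(t<\max_j\Gamma_j\le t+\gamma\bigr)\le\gamma\bigl(\sqrt{2\log k}+2\bigr)
\qquad\text{for all }t\in\mathbb R\text{ and }\gamma>0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:bound}}\label{sec:expansion}

Take $f$ from Lemma \ref{lem:smooth}. Its first three derivatives are bounded and the summands have finite third moments, which justifies the interchanges with expectations below. In particular,
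\begin{equation}\label{eq:derivative}
\frac{d}{d\theta}\E f(S)=\sum_a\E\,\nabla f(S)[\dot\xi_a].
\end{equation}

\paragraph{Step 1. Taylor Expansion.}
By Lemma \ref{lem:local}(ii) and (iii),
\begin{equation}\label{eq:vanish}
\E\,\nabla f(S_a)[\dot\xi_a]=0
\qquad\text{and}\qquad
\E\,\nabla^2f(S_{ab})[\dot\xi_a,\xi_b]=0 .
\end{equation}
Let $W=S_a+s(S-S_a)$ for $s\in[0,1]$. Since $S-S_a=\sum_{b\sim a}\xi_b$, the fundamental theorem of calculus and the first identity in \eqref{eq:vanish} give
\[
\E\,\nabla f(S)[\dot\xi_a]=\sum_{b\sim a}\int_0^1\E\,\nabla^2f(W)[\dot\xi_a,\xi_b]\,ds .
\]
Next, $W-S_{ab}=\sum_{c\sim\{a,b\}}\lambda_c\xi_c$, where $\lambda_c=s$ if $c\sim a$ and $\lambda_c=1$ otherwise. With $W'=S_{ab}+s'(W-S_{ab})$, the second identity in \eqref{eq:vanish} gives in the same way
\begin{equation}\label{eq:taylor}
\E\,\nabla f(S)[\dot\xi_a]=\sum_{b\sim a}\ \sum_{c\sim\{a,b\}}\int_0^1\!\!\int_0^1\lambda_c\,\E\,\nabla^3f(W')[\dot\xi_a,\xi_b,\xi_c]\,ds'\,ds .
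\end{equation}

\paragraph{Step 2. Bound for One Triple.}
Fix $a,b,c,s,s'$. The vector $W'-S_{abc}$ is a linear combination of the $\xi_{a'}$ with $a'\sim\{a,b,c\}$, and each coefficient is $ss'$, $s'$, or $1$. Hence,
\[
|W'-S_{abc}|_\infty\le R:=\sum_{a'\sim\{a,b,c\}}|\xi_{a'}|_\infty .
\]
By Lemma \ref{lem:local}(i) and (iv) and by \eqref{eq:Lambda},
\[
\|R\|_q\le CBn^{-1/2}(v_a+v_b+v_c)\le CBn^{-1/2}v_av_bv_c .
\]
If $\beta R\le1$, apply \eqref{eq:U} with $x=S_{abc}$ and $y=W'-S_{abc}$. If $\beta R>1$, apply it with $x=W'$ and $y=0$. In either case,
\[
\bigl|\nabla^3f(W')[\dot\xi_a,\xi_b,\xi_c]\bigr|
\le\sum_{j,k,l}U_{jkl}(S_{abc})\,|\dot\xi_{aj}\xi_{bk}\xi_{cl}|
+\frac{C\beta^3}{L}\,|\dot\xi_a|_\infty|\xi_b|_\infty|\xi_c|_\infty(\beta R)^{q-3}.
\]
Now take expectations. In the first term they factor by Lemma \ref{lem:local}(iii), and $\E|\dot\xi_{aj}\xi_{bk}\xi_{cl}|\le\|\dot\xi_{aj}\|_3\|\xi_{bk}\|_3\|\xi_{cl}\|_3$. In the second, use H\"older's inequality with exponents $q$, $q$, $q$, and $q/(q-3)$. Lemma \ref{lem:local}(i) and \eqref{eq:U} then yield
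\begin{equation}\label{eq:triple}
\E\bigl|\nabla^3f(W')[\dot\xi_a,\xi_b,\xi_c]\bigr|
\le\frac CL\left(\frac{\beta^3}{n^{3/2}}+\frac{\beta^qB^q}{n^{q/2}}\right)(v_av_bv_c)^{q-2}w_aw_bw_c .
\end{equation}

\paragraph{Step 3. Sum over Triples.}
Apply Lemma \ref{lem:local}(iv) to the sum over $c$, using $v_a+v_b\le2v_av_b$, and then to the sum over $b$:
\begin{align*}
\sum_a\sum_{b\sim a}\sum_{c\sim\{a,b\}}(v_av_bv_c)^{q-2}w_aw_bw_c
&\le2\Lambda\sum_a\sum_{b\sim a}(v_av_b)^{q-1}w_aw_b\\
&\le2\Lambda^2\sum_av_a^qw_a\le2\Lambda^3n .
\end{align*}
The last inequality follows from the definition of $\Lambda$. Combining this bound with \eqref{eq:derivative}, \eqref{eq:taylor}, and \eqref{eq:triple}, and integrating over $\theta$, we obtain
\begin{equation}\label{eq:smoothbound}
\bigl|\E f(S(\pi/2))-\E f(S(0))\bigr|\le\mathcal E:=\frac CL\left(\frac{\beta^3}{n^{1/2}}+\frac{\beta^qB^q}{n^{q/2-1}}\right).
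\end{equation}

\paragraph{Step 4. Removal of the Smoothing.}
The largest coordinate of $S(\pi/2)=\sum_i\bar X_i$ is $M_X:=|D_0^{-1}T_X/\sqrt n|_\infty$. The vector $S(0)=\sum_aZ_a$ is centered Gaussian with the same covariance matrix. It therefore has unit variances, and its largest coordinate $M_Z$ has the law of $|D_0^{-1}Z|_\infty$. Using \eqref{eq:sandwich} and \eqref{eq:smoothbound} at the thresholds $t-2L/\beta$ and $t$ gives
\[
\PP(M_Z\le t-2L/\beta)-\mathcal E\le\PP(M_X\le t)\le\PP(M_Z\le t+2L/\beta)+\mathcal E .
\]
By \eqref{eq:nazarov} with $k=2p$, it follows that $\rho_n\le CL^{3/2}/\beta+\mathcal E$. For $\beta=L^{3/2}/\tau$ with $\tau>0$, this implies
\[
\rho_n\le C\left\{\tau+\tau^{-3}\left(\frac{L^7}{n}\right)^{1/2}+\tau^{-q}\left(\frac{B^2L^3}{n^{1-2/q}}\right)^{q/2}\right\}.
\]
When $\tau$ is the expression in braces in \eqref{eq:bound}, each of the three terms is at most $\tau$.
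\qed

\subsection{Proofs of Theorems \ref{th:q} and \ref{th:sub}}\label{sec:last}

Both theorems assume $L^7/n\to0$. By Proposition \ref{prop:bound}, it remains to check that $B^2L^3/n^{1-2/q}\to0$.

\bigskip\noindent
\textit{Proof of Theorem \ref{th:q}:}
Take $r=q$ and $K=\max\{C_q,\sqrt q\}$. Then
\[
\frac{B^2L^3}{n^{1-2/q}}=K^2\left(\frac{p^{2/(q-2)}L^{3q/(q-2)}}{n}\right)^{1-2/q},
\]
which tends to zero by hypothesis.
\qed

\bigskip\noindent
\textit{Proof of Theorem \ref{th:sub}:}
Let $\kappa=\max\{7,4+2\nu\}$. Assumption \ref{ass:sub} implies Assumption \ref{ass:decay} with the fixed order $q=2\kappa$. Take $r=qL$ and $K=\max\{C_0r^\nu,\sqrt r\}$. Since $p^{1/r}\le e$, we have $B^2L^3\le CL^{\max\{3+2\nu,4\}}\le CL^{\kappa-1}$. Hence,
\[
\frac{B^2L^3}{n^{1-2/q}}\le C\left(\frac{L^\kappa}{n}\right)^{1-1/\kappa},
\]
which tends to zero by hypothesis.
\qed

\section{Proofs of the Lemmas in Appendix \ref{sec:proof}}\label{sec:lemmas}

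\subsection{Proof of Lemma \ref{lem:local}}\label{sec:lem:local}

For $A\subseteq V_n$, let $\E_A$ denote the conditional expectation given the shocks in $A$. If $u\notin A$, independence of the shocks gives $\E_AX_{n,ij}=\E_{A\cup\{u\}}X_{n,ij}^{*(u)}$. By Jensen's inequality, adding $u$ to $A$ thus changes $\E_AX_{n,ij}$ by at most $\delta_{n,i,u,r,j}$ in the norm $\|\cdot\|_r$. Adding nodes one at a time, we get
\begin{equation}\label{eq:reveal}
\|\E_{A'}X_{n,ij}-\E_AX_{n,ij}\|_r\le\sum_{u\in A'\setminus A}\delta_{n,i,u,r,j}
\qquad\text{for }A\subseteq A',
\end{equation}
and likewise with $q$ in place of $r$. For $A=\mathcal N_n(i,n-1)$, which is the component of $i$, and $A'=V_n$, the right side is zero. Therefore $\sum_mY_{(i,m)}$ telescopes to $\bar X_i$.

(i) For $a=(i,m)$, at most $v_a$ nodes lie at distance $m$ from $i$. Applying \eqref{eq:reveal} to consecutive neighborhoods and using Assumption \ref{ass:variance} gives
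\[
\|Y_{aj}\|_q\le C_q(c_0n)^{-1/2}v_aw_a
\qquad\text{and}\qquad
\|Y_{aj}\|_r\le K(c_0n)^{-1/2}v_aw_a .
\]
The Gaussian variable $Z_{aj}$ has the variance of $Y_{aj}$, so $\|Z_{aj}\|_3\le\sqrt3\,\|Y_{aj}\|_q$ and $\|Z_{aj}\|_r\le\sqrt r\,\|Y_{aj}\|_q\le K\|Y_{aj}\|_q$. Both claims now follow from $|\zeta_j|\le|Y_{aj}|+|Z_{aj}|$ and
\[
\bigl\||\zeta|_\infty\bigr\|_q\le\bigl\||\zeta|_\infty\bigr\|_r\le(2p)^{1/r}\max_j\|\zeta_j\|_r .
\]

(ii) The families $(Y_a)$ and $(Z_a)$ are centered and independent of each other. Hence $\E\dot\xi_a=0$ and $\E\dot\xi_a\xi_b^\top=\sin\theta\cos\theta\,(\E Y_aY_b^\top-\E Z_aZ_b^\top)=0$.

(iii) The families $(Y_a)_{a\in I}$ and $(Y_b)_{b\not\sim I}$ are functions of disjoint sets of shocks, so they are independent. The jointly Gaussian families $(Z_a)_{a\in I}$ and $(Z_b)_{b\not\sim I}$ are then uncorrelated, and hence independent. Since $(Z_a)_{a\in\mathcal A}$ is independent of the shocks, the four families are mutually independent.

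(iv) By the symmetry of $d_n$, a node $u$ lies in $\mathcal N_n(i,m)$ for at most $N_n(m)$ centers $i$. Hence,
\[
\sum_{c:\,u\in\mathcal N_c}v_c^{q-1}w_c\le\sum_{m\ge0}N_n(m)\,N_n(m)^{q-1}\rho^m=\Lambda .
\]
Summing over the $v_a$ nodes $u\in\mathcal N_a$ proves the claim.
\qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{sec:lem:smooth}

Fix a smooth $h:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let
\[
f(x)=g(\Phi(x)),
\qquad\text{where}\qquad
\Phi(x)=\sum_{j=1}^{2p}e^{\beta x_j}
\quad\text{and}\quad
g(z)=h\left(\frac{\log z-\beta t}{L}\right).
\]
Since $\log(2p)\le L$, we have $\beta\max_jx_j\le\log\Phi(x)\le\beta\max_jx_j+L$, which gives \eqref{eq:sandwich}.

Since $L\ge1$, we have $|z^kg^{(k)}(z)|\le C/L$ for $k=1,2,3$ and $z>0$. Put $\pi_j(x)=e^{\beta x_j}/\Phi(x)$, so that $\sum_j\pi_j=1$. The mixed partial derivatives of $\Phi$ vanish, and its $k$-th derivative in $x_j$ is $\beta^k\Phi\pi_j$. By the chain rule, the first and second derivatives of $f$ are bounded, and
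\[
|\partial_{jkl}f|\le\frac{C\beta^3}{L}\bigl(\pi_j\pi_k\pi_l+\mathbf 1_{j=k}\,\pi_j\pi_l+\mathbf 1_{j=l}\,\pi_j\pi_k+\mathbf 1_{k=l}\,\pi_j\pi_k+\mathbf 1_{j=k=l}\,\pi_j\bigr).
\]
Each of the five terms in parentheses sums to one over $j,k,l$. Moreover, $\pi_j(x+y)\le e^2\pi_j(x)$ whenever $|y|_\infty\le1/\beta$. Thus \eqref{eq:U} holds with $U_{jkl}$ equal to $e^6$ times the right side of the last display.
\qed

\end{document}
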